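\documentclass[a4paper,11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ind}{\mathbf{1}}

\title{Sharp limits on the value of exact MAD information\\ for dependent risks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tail bounds based on the mean, range and mean absolute deviation (MAD) improve when the MAD is known exactly rather than bounded from above. We determine how much of this gain remains for $n$ arbitrarily dependent bounded random variables, each with its own parameters. Suppose that every MAD is at most a fraction $1-\delta<1$ of the largest value that its mean and range allow. We prove that, however large $n$ is, the tight tail bound for the sum is obtained by keeping a suitable set of fewer than $1/\delta$ MAD equalities and relaxing all others to upper bounds. A joint linear chance constraint with risk level $\epsilon$ needs at most $\epsilon/\delta$ equalities. Examples show that both constants are optimal. For $\delta\ge1/2$ we obtain the tight upper and lower tail bounds explicitly. In general, we compute them exactly in time $2^{1/\delta}$ times a polynomial in the input length. The problem is NP-hard already for $\delta$ of order $1/n$, and under the Exponential Time Hypothesis the exponent cannot be reduced to $o(1/\delta)$.

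\medskip\noindent
\emph{Keywords:} probability bounds, mean absolute deviation, risk aggregation, chance constraints, Helly-type theorem
\end{abstract}

\section{Introduction}

Chebyshev-type inequalities bound a tail probability in terms of a few summary statistics. \citet{roos} found the tight inequality for one random variable with known range, mean and mean absolute deviation (MAD). A distinguishing feature of their model is that the MAD is prescribed exactly, whereas \citet{ghosal} only bound it from above. The equality forces the variable to fluctuate. It therefore gives nontrivial upper bounds even at thresholds below the mean, where the inequality model gives the bound one.

Most decision problems involve several uncertain quantities. Let the ambiguity set $\cF$ consist of all joint distributions under which $X_i$ takes values in $[0,b_i]$ and has mean $\mu_i$ and MAD $d_i$, for $i=1,\dots,n$. The dependence is unrestricted. With $S=\sum_iX_i$, $\bar\mu=\sum_i\mu_i$ and $\bar d=\sum_id_i$, Theorem~8 of \citet{roos} gives
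\begin{equation}\label{eq:roos}
V(t):=\sup_{\bP\in\cF}\bP(S\ge t)\le
\begin{cases}
1, & t\le\bar\mu,\\[2pt]
\min\Big\{\dfrac{\bar d}{2(t-\bar\mu)},\,\dfrac{\bar\mu}{t}\Big\}, & t>\bar\mu.
\end{cases}
\end{equation}
The derivation passes through an upper bound on the MAD of $S$, so it makes no use of the $n$ equalities. This paper asks how far \eqref{eq:roos} can be improved by using them.

The answer depends on the \emph{slacks}
\begin{equation}\label{eq:slack}
\delta_i=1-\frac{d_i}{d_i^{\max}},\qquad d_i^{\max}=\frac{2\mu_i(b_i-\mu_i)}{b_i},
\end{equation}
where $d_i^{\max}$ is the largest MAD compatible with the mean and range. A variable supported on $\{0,b_i\}$ has slack $0$, and a uniform variable on $[0,b_i]$ has slack $1/2$. Our main result is that $V(t)$ is always determined by a set of equalities whose slacks sum to less than one. All other equalities can be relaxed simultaneously without changing the bound. For instance, if no MAD exceeds $80\%$ of its maximum, then at each threshold at most four equalities matter, whether the portfolio has ten risks or a million. The same holds for any bounded measurable function of $S$, such as a reinsurance layer. A stronger version holds for joint chance constraints.

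When all slacks are at least $1/2$, a single equality suffices. We solve the problem with one equality, and so obtain $V(t)$ explicitly for every $n$ and $t$ in this regime. When the slacks are small, many equalities can interact, and this interaction can encode a partition problem. With $\delta_{\min}=\min_i\delta_i>0$, we show that $V(t)$ can be computed at a cost exponential only in $1/\delta_{\min}$, and that this dependence is necessary under the Exponential Time Hypothesis (ETH).

\emph{Outline and contributions.} Section~\ref{sec:reduction} proves the reduction to few equalities (Theorem~\ref{thm:helly}), shows that its constants are optimal, and discusses prior work. Section~\ref{sec:explicit} derives the tight bound for slacks of at least $1/2$ (Theorem~\ref{thm:explicit}) and compares it with \eqref{eq:roos}. Section~\ref{sec:complexity} gives the exact algorithm (Theorem~\ref{thm:algorithm}) and the computational lower bound (Theorem~\ref{thm:hard}).

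\section{Reduction to a few MAD equalities}\label{sec:reduction}

Throughout, $0<\mu_i<b_i$ and $0\le d_i\le d_i^{\max}$. Write $[n]=\{1,\dots,n\}$ and $B=\prod_i[0,b_i]$. For $J\subseteq[n]$, let $\cF_J$ be the set of distributions on $B$ with
\[
\bE[X_i]=\mu_i\quad(i\in[n]),\qquad
\bE|X_i-\mu_i|=d_i\quad(i\in J),\qquad
\bE|X_i-\mu_i|\le d_i\quad(i\notin J).
\]
Thus $\cF=\cF_{[n]}$, and $\cF_\emptyset$ is the inequality model. Put
\[
V_J(t)=\sup_{\bP\in\cF_J}\bP(S\ge t),\qquad \delta(J)=\sum_{i\in J}\delta_i .
\]
Each $\cF_J$ contains the distributions with the three-point marginals of \citet{bental},
\begin{equation}\label{eq:three}
\bP(X_i=0)=\frac{d_i}{2\mu_i},\qquad \bP(X_i=\mu_i)=\delta_i,\qquad \bP(X_i=b_i)=\frac{d_i}{2(b_i-\mu_i)}.
\end{equation}
It is also convex and weakly compact, so $V_J(t)$ is attained.

We express the MAD constraints through the tent functions
\[
h_i(x)=\min\Big\{\frac{x}{\mu_i},\frac{b_i-x}{b_i-\mu_i}\Big\}
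=1-\frac{(\mu_i-x)^+}{\mu_i}-\frac{(x-\mu_i)^+}{b_i-\mu_i}.
\]
On $[0,b_i]$, the function $h_i$ is concave, takes values in $[0,1]$, and vanishes exactly at the endpoints. If $\bE[X_i]=\mu_i$, then $\bE[h_i(X_i)]=1-\bE|X_i-\mu_i|/d_i^{\max}$. The MAD equality therefore reads $\bE[h_i(X_i)]=\delta_i$, and its relaxation reads $\bE[h_i(X_i)]\ge\delta_i$.

\subsection{A Helly-type theorem}

\begin{theorem}\label{thm:helly}
Let $a_1,\dots,a_m\in\bR^n$.
\begin{itemize}
\item[\rm(i)] Let $f(x)=\max_{l\le m}f_l(a_l^\top x)$, with $f_l:\bR\to\bR$ bounded and Borel measurable. Then
\[
\sup_{\bP\in\cF}\bE_\bP[f(X)]=\min_{J:\,\delta(J)<1}\ \sup_{\bP\in\cF_J}\bE_\bP[f(X)].
\]
In particular, $V(t)=\min\{V_J(t):\delta(J)<1\}$.
\item[\rm(ii)] Let $E$ be a union of $m$ half-spaces, open or closed, with normals $a_1,\dots,a_m$, and let $\epsilon\in[0,1)$. Then $\sup_{\bP\in\cF}\bP(E)\le\epsilon$ if and only if $\sup_{\bP\in\cF_J}\bP(E)\le\epsilon$ for some $J$ with $\delta(J)\le\epsilon$.
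\end{itemize}
\end{theorem}

The proof adds dispersion to the variables that lack it, without changing the relevant linear form. The first lemma is a standard splitting step from sampling and dependent rounding \citep{deville,srinivasan}.

\begin{lemma}\label{lem:split}
Let $X$ be a random vector in $B$, $a\in\bR^n$ and $I\subseteq[n]$. On an extended probability space there is a random vector $X'$ in $B$ with $\bE[X'\mid X]=X$, $a^\top X'=a^\top X$, $X_i'=X_i$ for $i\notin I$, and
\[
\sum_{i\in I}h_i(X_i')\le\ind\{a\ne0\}.
\]
\end{lemma}

\begin{proof}
At a point $x$, call $i\in I$ free if $0<x_i<b_i$. If a free index $i$ has $a_i=0$, let $v$ be the unit vector $e_i$. Otherwise, if two indices $i,j$ are free, let $v=a_je_i-a_ie_j$. In both cases take the smallest eligible indices. The line $x+\bR v$ meets $B$ in a segment with $x$ in its relative interior. Move to one of the two endpoints, with the probabilities that preserve the mean. This preserves $a^\top x$ and reduces the number of free indices. After at most $n$ steps, at most one index is free, and none is free if $a=0$.
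\end{proof}

Set $a_0=0$. A \emph{labelled vector} is a random pair $(\ell,X)$ in $\{0,\dots,m\}\times B$, and its \emph{outcome} is the pair $(\ell,a_\ell^\top X)$.

\begin{lemma}\label{lem:core}
Let $p\in(0,1]$. Suppose that for every $J$ with $\delta(J)<p$ there is a labelled vector such that the law of $X$ lies in $\cF_J$ and $\bP(\ell\ne0)\le p$. Let $\nu_J$ be the law of its outcome. Then there is a labelled vector such that the law of $X$ lies in $\cF$ and the law of the outcome is a convex combination of the $\nu_J$.
\end{lemma}

\begin{proof}
Let $\cK$ be the set of laws of labelled vectors for which the law of $X$ lies in $\cF_\emptyset$ and the law of the outcome lies in the convex hull of the finitely many $\nu_J$. This set is convex and weakly compact. It is nonempty because $\delta(\emptyset)<p$. The deficits $D_i(\bP)=\bE_\bP[h_i(X_i)]-\delta_i$ are continuous and affine in $\bP$, and nonnegative on $\cK$. Choose $\bP\in\cK$ minimizing
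\[
\Phi(\bP)=\sum_iD_i(\bP)^2,
\]
and let $J=\{i:D_i(\bP)>0\}$. We must show that $J$ is empty, so suppose that it is not.

We first prove that $\delta(J)<p$. Apply Lemma~\ref{lem:split} conditionally on $\ell$, with $a=a_\ell$ and $I=J$, and let $\bP'$ be the law of $(\ell,X')$. The means and the outcome are unchanged. Moreover, $D_i(\bP')=0$ for $i\notin J$, and $D_i(\bP')\le D_i(\bP)$ for $i\in J$ by Jensen's inequality. Since $D_i(\bP)>0$ on $J$, the mixture $(1-\eta)\bP+\eta\bP'$ lies in $\cK$ for small $\eta>0$. Minimality then forces $D_i(\bP')=D_i(\bP)$ for all $i$. Hence
\[
\delta(J)<\sum_{i\in J}\bE_\bP[h_i(X_i)]=\sum_{i\in J}\bE_{\bP'}[h_i(X_i)]\le\bP(\ell\ne0)\le p.
\]

The hypothesis now provides $\bQ\in\cK$ with $D_i(\bQ)=0$ for all $i\in J$. The deficit vectors of $\bP$ and $\bQ$ have disjoint supports, so
\[
\Phi\big((1-\eta)\bP+\eta\bQ\big)=(1-\eta)^2\Phi(\bP)+\eta^2\Phi(\bQ).
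\]
For small $\eta>0$ this is less than $\Phi(\bP)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:helly}]
In each part, one direction follows from $\cF\subseteq\cF_J$.

For (i), let $v$ be smaller than the right-hand side. For each $J$ with $\delta(J)<1$, choose a distribution in $\cF_J$ with $\bE[f(X)]>v$, and let $\ell$ be the first index that attains the maximum defining $f(X)$. The inequality $\bE[f_\ell(a_\ell^\top X)]>v$ depends only on the law of the outcome and is preserved by convex combinations. Lemma~\ref{lem:core} with $p=1$ gives a distribution in $\cF$ with $\bE[f(X)]\ge\bE[f_\ell(a_\ell^\top X)]>v$.

For (ii), suppose that every $J$ with $\delta(J)\le\epsilon$ admits $\bP_J\in\cF_J$ with $\bP_J(E)>\epsilon$. Choose $p>\epsilon$ so close to $\epsilon$ that $p\le\bP_J(E)$ for all these $J$, and that $\delta(J)<p$ implies $\delta(J)\le\epsilon$. Under $\bP_J$, toss an independent coin with success probability $p/\bP_J(E)$. If $X\in E$ and the toss succeeds, let $\ell$ index the first half-space containing $X$. Otherwise let $\ell=0$. Then $\bP(\ell\ne0)=p$, and $X$ lies in half-space $\ell$ whenever $\ell\ne0$. Both properties depend only on the law of the outcome and are preserved by convex combinations. Lemma~\ref{lem:core} gives $\bP\in\cF$ with $\bP(E)\ge p>\epsilon$.
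\end{proof}

If $\delta_{\min}>0$, part (i) involves at most $\lceil1/\delta_{\min}\rceil-1$ equalities at a time, and part (ii) at most $\lfloor\epsilon/\delta_{\min}\rfloor$. Neither count depends on $n$ or $m$, although the choice of $J$ depends on $f$ or $E$. The violation event of a finite system of constraints that are affine in $X$ has the form in (ii). So for $\epsilon<\delta_{\min}$, every such joint chance constraint has the same feasible set under $\cF$ as under $\cF_\emptyset$. At these risk levels the equalities have no value.

The proof used only that $h_i$ is continuous and concave, takes values in $[0,1]$, and vanishes at the endpoints. Taking $h_i(x)=4x(b_i-x)/b_i^2$ shows that Theorem~\ref{thm:helly} also holds with variances $\sigma_i^2$ in place of MADs, with slacks $\delta_i=4(\mu_i(b_i-\mu_i)-\sigma_i^2)/b_i^2$.

\subsection{Optimality of the constants}

The next example, verified in Appendix~\ref{app:examples}, needs all of its equalities.

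\begin{proposition}\label{prop:sharp}
Let $n\ge3$, $p\in(0,1]$ and $p/(n+1)\le\delta<p/n$. Give every variable range $[0,1]$, mean $\mu=p/(n-p)$ and slack $\delta$. Then, for $t=1+\mu$ and every $J\ne[n]$,
\[
V(t)\le\frac{3p+n\delta}{4}<p\le V_J(t).
\]
\end{proposition}

Taking $p=1$ shows that the count $\lceil1/\delta\rceil-1$ is attained for every $\delta\in(0,1/3)$. Next let $\epsilon<1$, and suppose that $\epsilon/\delta>3$ is not an integer. Take $n=\lfloor\epsilon/\delta\rfloor$ and $p$ slightly larger than $\epsilon$. Then $V(t)\le\epsilon<V_J(t)$ for every $J\ne[n]$, so the count $\lfloor\epsilon/\delta\rfloor$ is attained too. Letting $\delta\to0$ shows that the bounds $1$ and $\epsilon$ on $\delta(J)$ in Theorem~\ref{thm:helly} cannot be lowered.

\subsection{Prior work on bounds under dependence uncertainty}

For convex objectives, the marginals \eqref{eq:three} are extremal in both the equality and the inequality model \citep{bental,postek}. The two models can differ for non-convex objectives such as probabilities. Upper bounds on dispersion lead to convex formulations \citep{hanasusanto}, and \citet{ghosal} give the worst-case Value-at-Risk of a sum over $\cF_\emptyset$ in closed form. For exact MADs, \citet{roos} solve the case $n=1$, and \citet{vaneck} study sums of independent variables in bundle pricing.

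With completely specified marginals, tail bounds for sums are tied to joint mixability, the existence of a coupling with constant sum \citep{wang}. Bounds derived from tail expectations are known to be asymptotically sharp as $n$ grows, under suitable conditions \citep{puccetti,louart}. Exact computation is NP-hard for two-point marginals \citep{kreinovich}, which is the case of zero slack. \citet{padmanabhan} give a pseudopolynomial algorithm for marginals with finite integer support.

The fact that one linear constraint leaves only one fractional coordinate also underlies the Shapley--Folkman lemma \citep{starr} and the duality gap estimates of \citet{aubin}. There it bounds the error of a convex relaxation. Here each variable with a deficit is fractional with probability greater than its slack, which turns that fact into an exact reduction.

\section{Explicit tail bounds for sums}\label{sec:explicit}

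\subsection{Tight upper and lower bounds}

Fix $t\in\bR$ and write $s=t-\bar\mu$. On $[0,1]$, define the concave functions
\[
L_i(q)=\min\Big\{q(b_i-\mu_i),\ \frac{d_i}{2},\ (1-q)\mu_i\Big\}.
\]
Put $\rho_j=1-d_j/(2\mu_j)$, and let
\begin{align}
U(t)&=\max\Big\{p\in[0,1]:\ \sum_iL_i(p)\ge sp\Big\},\label{eq:U}\\
u_j(t)&=\max_{u,q}\Big\{u:\ 0\le u\le1-\rho_j,\ \ u\le q\le u+\delta_j,\ \ \mu_ju+sq\le\sum_{i\ne j}L_i(q)\Big\}.\label{eq:u}
\end{align}
The feasible set in \eqref{eq:U} is the interval $[0,U(t)]$. The feasible set in \eqref{eq:u} is a convex polygon that contains the origin, and it lies in $[0,1]^2$ because $\delta_j\le\rho_j$.

\begin{theorem}\label{thm:explicit}
If $\delta_i+\delta_j\ge1$ for all $i\ne j$, in particular if $\delta_{\min}\ge1/2$, then for every $t$,
\begin{equation}\label{eq:formula}
\sup_{\bP\in\cF}\bP(S\ge t)=\min\Big\{U(t),\ \min_{j\in[n]}\big(\rho_j+u_j(t)\big)\Big\}.
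\end{equation}
For arbitrary slacks,
\begin{equation}\label{eq:general}
V_\emptyset(t)=U(t),\qquad V_{\{j\}}(t)=\min\{U(t),\rho_j+u_j(t)\},\qquad V(t)\ge\min\{U(t),\min_j\rho_j\}.
\end{equation}
\end{theorem}

The identity $V_\emptyset=U$ is a form of the result of \citet{ghosal}, and we recover it along the way.

\begin{proof}
Under the condition on the slacks, $\delta(J)<1$ implies $|J|\le1$. Theorem~\ref{thm:helly} then gives $V(t)=\min_jV_{\{j\}}(t)$, so it suffices to prove \eqref{eq:general}. Fix $j$, and write $Y_i=X_i-\mu_i$ and $M=\sum_{i\ne j}L_i$.

\emph{Upper bounds.} Under any $\bP\in\cF_\emptyset$, every event $C$ satisfies
\begin{equation}\label{eq:event}
\bE[Y_i\ind_C]\le L_i(\bP(C)).
\end{equation}
Indeed, $Y_i\le b_i-\mu_i$, $\bE[Y_i^+]\le d_i/2$, and $\bE[Y_i\ind_C]=-\bE[Y_i\ind_{C^c}]\le\mu_i\bP(C^c)$. Summing \eqref{eq:event} over $i$ for the event $A=\{S\ge t\}$ gives $\bP(A)\le U(t)$.

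Now let $\bP\in\cF_{\{j\}}$. Set $C=A\cap\{Y_j<0\}$, $q=\bP(C)$ and $u=-\bE[Y_j\ind_C]/\mu_j$. Then $0\le u\le1-\rho_j$ and
\[
q-u=\bE[h_j(X_j)\ind_C]\in[0,\delta_j].
\]
By \eqref{eq:event}, $sq\le\sum_i\bE[Y_i\ind_C]\le M(q)-\mu_ju$. Hence $u\le u_j(t)$. The MAD equality gives
\[
d_j/2=\bE[(-Y_j)^+]\le\mu_ju+\mu_j(1-\bP(A)),
\]
so $\bP(A)\le\rho_j+u_j(t)$.

\emph{Extremal distributions.} Use $[0,1]$ with Lebesgue measure as the probability space. The derivative $T_i=L_i'$ takes the values $b_i-\mu_i$, $0$ and $-\mu_i$ on consecutive intervals, and $\mu_i+T_i$ has distribution \eqref{eq:three}. Averaging $T_i$ over disjoint intervals keeps it in $[-\mu_i,b_i-\mu_i]$, preserves its mean, and does not increase its MAD. The same is true for convex combinations of such averages.

For $0<p\le U(t)$, let $T_i^p$ be obtained by averaging $T_i$ over $[0,p]$. On that interval, $\sum_iT_i^p=\sum_iL_i(p)/p\ge s$. If $p\le\rho_i$, then $T_i\ge0$ almost everywhere on $[0,p]$, so the MAD of $T_i^p$ is still exactly $d_i$. This proves the first and third statements of \eqref{eq:general}. It also proves the second when $p:=\min\{U(t),\rho_j+u_j(t)\}$ is at most $\rho_j$, the case $p=0$ being trivial.

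Suppose instead that $u:=p-\rho_j>0$. Then $d_j>0$, and by convexity there is a $q$ such that $(u,q)$ is feasible in \eqref{eq:u}. We have $q\ge u>0$ and $p-q\ge\rho_j-\delta_j=d_j/(2(b_j-\mu_j))>0$. Therefore
\[
Y_j=-\frac{\mu_ju}{q}\,\ind_{[0,q]}+\frac{d_j}{2(p-q)}\,\ind_{(q,p]}-\mu_j\ind_{(p,1]}
\]
takes values in $[-\mu_j,b_j-\mu_j]$. Since $\mu_j(1-p)=d_j/2-\mu_ju$, it has mean zero and MAD $d_j$.

For $i\ne j$, let $T_i^{q,p}$ be obtained by averaging $T_i$ separately over $[0,q]$ and $(q,p]$. Put $Y_i=\theta T_i^p+(1-\theta)T_i^{q,p}$, with a common $\theta\in[0,1]$. The sum $\sum_{i\ne j}Y_i$ is constant on each of these two intervals and has integral $M(p)$ over $[0,p]$. By the choice of $\theta$, its integral over $[0,q]$ can be any $z\in[qM(p)/p,\,M(q)]$. Take
\[
z=\max\{qM(p)/p,\ sq+\mu_ju\},
\]
which lies in this interval by concavity of $M$ and feasibility of $(u,q)$. Then $\sum_iY_i\ge s$ on $[0,q]$. The same holds on $(q,p]$ provided that
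\begin{equation}\label{eq:z}
z\le M(p)+d_j/2-s(p-q).
\end{equation}
As $p\le U(t)$, we have $M(p)+L_j(p)\ge sp$, where $L_j(p)=d_j/2-\mu_ju$. This is \eqref{eq:z} for $z=sq+\mu_ju$. Multiplying the same inequality by $1-q/p$ and using $0\le L_j(p)\le d_j/2$ gives \eqref{eq:z} for $z=qM(p)/p$. Thus $V_{\{j\}}(t)\ge p$.
\end{proof}

The reflection $X_i\mapsto b_i-X_i$ preserves MADs and slacks. Hence
\[
\inf_{\bP\in\cF}\bP(S>t)=1-\widetilde V\Big(\sum_ib_i-t\Big),
\]
where $\widetilde V$ is $V$ with each $\mu_i$ replaced by $b_i-\mu_i$. Formula \eqref{eq:formula} thus also gives the tight lower bound, under the same condition on the slacks.

For arbitrary slacks, the right-hand side of \eqref{eq:formula} remains a valid upper bound. The constant $1/2$ for its tightness is optimal, as we prove in Appendix~\ref{app:examples}.

\begin{proposition}\label{prop:half}
For every $\delta<1/2$ there is an instance with $n=3$ and $\delta_{\min}\ge\delta$ in which $V(\bar\mu)<1$, while the right-hand side of \eqref{eq:formula} equals one at $t=\bar\mu$.
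\end{proposition}

\subsection{Comparison with earlier bounds}

For $n=1$, we have $u_1(t)=0$ when $t\ge\mu_1$, and $u_1(t)=\min\{1-\rho_1,\ \delta_1(\mu_1-t)/t\}$ when $0<t<\mu_1$. Formula \eqref{eq:formula} then reduces to the bound on $\bP(X\ge t)$ in Theorem~1 of \citet{roos}. For general $n$, the last statement in \eqref{eq:general} shows that no improvement on $U(t)$ is possible once $U(t)\le\min_j\rho_j$.

Table~\ref{tab:compare} shows an example with three risks and slacks $1/2$, $7/8$ and $7/8$. Near the mean $\bar\mu=4$, the two small risks cannot offset the fluctuations that the equality forces on the large one, and $V$ lies strictly below both earlier bounds.

\begin{table}[h]
\centering
\begin{tabular}{lcccccc}
\toprule
$t$ & 3.75 & 4 & 4.25 & 4.5 & 4.75 & 5\\
\midrule
Bound \eqref{eq:roos} & 1 & 1 & 0.941 & 0.889 & 0.833 & 0.625\\
Inequality model, $U(t)$ & 1 & 1 & 0.941 & 0.850 & 0.773 & 0.625\\
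Tight bound, $V(t)$ & 0.893 & 0.813 & 0.805 & 0.797 & 0.773 & 0.625\\
\bottomrule
\end{tabular}
\caption{Upper bounds on $\bP(S\ge t)$ for $(\mu_1,b_1,d_1)=(2,4,1)$ and $(\mu_i,b_i,d_i)=(1,2,1/8)$, $i=2,3$.}
\label{tab:compare}
\end{table}

\section{Computing the tight bound for arbitrary slacks}\label{sec:complexity}

In this section all data are rational and $N$ is their binary encoding length. Let
\[
k=\max\{|J|:\delta(J)<1\},
\]
so that $k<1/\delta_{\min}$ when $\delta_{\min}>0$. Theorem~\ref{thm:helly} suggests enumerating up to about $n^k$ sets $J$. A dual version of the splitting argument avoids this enumeration.

\subsection{An exact algorithm}

Let the slabs $B_l=\{x\in B:\underline c_l\le a_l^\top x\le\overline c_l\}$, $l=1,\dots,m$, cover $B$, and let $g_l(x)$ be an affine function of $a_l^\top x$. Consider
\begin{equation}\label{eq:f}
f(x)=\max\{g_l(x):x\in B_l\}.
\end{equation}
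This class contains the indicators of finite unions of closed half-spaces, such as $\{S\ge t\}$ and $\{S\le t\}$. It also contains every continuous piecewise linear function of $S$, including the reinsurance layer in Theorem~9 of \citet{roos}.

\begin{theorem}\label{thm:algorithm}
For $f$ as in \eqref{eq:f}, the value $\sup_{\bP\in\cF}\bE_\bP[f(X)]$ can be computed exactly in time $2^kN^{O(1)}$.
\end{theorem}

\begin{proof}
The hyperplanes $x_i=\mu_i$ cut each $B_l$ into closed cells, on which $g_l$ and all $h_i$ are affine. A vertex of a cell has at most one coordinate outside $\{0,\mu_i,b_i\}$, so its encoding length is polynomial. Any point of a cell can be replaced by a mixture of its vertices without changing the means, the MADs or the expectation of $g_l$. Our problem is therefore a feasible and bounded finite linear program with $2n+1$ equality constraints. In particular, its value has polynomial encoding length. Its dual, in the variables $z=(\lambda,\alpha,\gamma)$, is
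\begin{equation}\label{eq:dual}
\begin{aligned}
\min_z\quad& \omega(z):=\lambda+\sum_i\alpha_i\mu_i+\sum_i\gamma_i\delta_i\\
\text{s.t.}\quad& F_z(x):=\lambda+\sum_i\alpha_ix_i+\sum_i\gamma_ih_i(x_i)\ge g_l(x)\qquad(l\le m,\ x\in B_l),
\end{aligned}
\end{equation}
where the constraints at cell vertices imply all others.

\emph{Truncation.} Given any $z$, let $I=\{i:\gamma_i>0\}$. Let $\kappa$ be the $(k+1)$st largest of $\gamma_1^+,\dots,\gamma_n^+$, with $\kappa=0$ if $k=n$. Define $z'$ by
\[
\lambda'=\lambda+\kappa,\qquad\alpha'=\alpha,\qquad\gamma_i'=\gamma_i-\min\{\gamma_i^+,\kappa\}.
\]
We need three properties of $z'$.

First, $\omega(z')\le\omega(z)$. Indeed, if $\kappa>0$, then at least $k+1$ of the $\gamma_i$ decrease by $\kappa$, and their slacks sum to at least one.

Second, feasibility of $z'$ can be tested with at most $m2^k$ linear programs of polynomial size. At most $k$ of the $\gamma_i'$ are positive. For each of them, $h_i$ is the minimum of two affine functions, and we enumerate the two choices. For each combination of choices, minimizing $F_{z'}-g_l$ over $B_l$ is a convex piecewise linear problem.

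Third, if $z'$ is infeasible, a vertex constraint violated by $z$ can be found in additional polynomial time. Let $x\in B_l$ satisfy $F_{z'}(x)<g_l(x)$, and consider the polytope
\[
\{y\in B:\ a_l^\top y=a_l^\top x,\ \ y_i=x_i\text{ for }i\notin I\}\subseteq B_l.
\]
For $i\in I$, replace $h_i$ by an affine piece that is active at $x_i$. Since $\gamma_i'\ge0$ on $I$, this gives an affine majorant of $F_{z'}$ on the polytope that is exact at $x$. A minimizing vertex $y$ of the majorant therefore has $F_{z'}(y)\le F_{z'}(x)$. At most one $i\in I$ has $0<y_i<b_i$, so
\[
F_z(y)=F_{z'}(y)-\kappa+\sum_{i\in I}\min\{\gamma_i,\kappa\}h_i(y_i)\le F_{z'}(y)<g_l(x)=g_l(y).
\]
Minimizing $F_z-g_l$ over a cell containing $y$ yields a violated vertex constraint.

\emph{Optimization.} We use Theorem~6.4.1 of \citet{gls}: nonemptiness of a rational polyhedron can be decided in oracle-polynomial time, given a strong separation oracle and a bound on the encoding length of each defining inequality. For rational $v$, apply it to the set of feasible points of \eqref{eq:dual} with $\omega(z)\le v$, and answer a query $z$ as follows. If $\omega(z)>v$, return that constraint. Otherwise test $z'$. If $z'$ is feasible, stop, because $\omega(z')\le v$ shows that the polyhedron is nonempty. If $z'$ is infeasible, return a constraint violated by $z$.

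Every answer is one that a strong separation oracle could have given, so a run that is not stopped also ends with the correct decision. We can thus decide in time $2^k$ times a polynomial whether the optimal value is at most $v$. Binary search and rational reconstruction recover the value with polynomially many such decisions.
\end{proof}

\subsection{A lower bound on the running time}

Hardness at zero slack says nothing about the rate at which the cost must grow as the slack decreases. For that we need hard instances with slacks of order $1/n$. In the construction below, two extra variables pin down where the others spend their slack, and so force an exact partition on an event of positive probability.

\begin{theorem}\label{thm:hard}
Deciding whether $V(\bar\mu)=1$ is NP-hard, even for instances with $\delta_{\min}\ge1/(40n)$. Unless ETH fails, no algorithm decides this question in time $2^{o(1/\delta_{\min})}N^{O(1)}$.
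\end{theorem}

\begin{proof}
\textsc{Partition} asks whether given positive integers $c_1,\dots,c_m$ can be split into two sets of equal sum. It is NP-hard \citep{karp}, and under ETH it cannot be solved in time $2^{o(m)}$ times a polynomial in the input length \citep{jansen}. Replace each $c_i$ by the two weights $4+c_i/\sum_jc_j$ and $4$. A signed sum of the new weights is a multiple of $4$ plus a term of absolute value at most $1$, so it vanishes only if the corresponding signed sum of the $c_i$ does. The converse follows by giving opposite signs within each pair. We may therefore start from $r=2m$ rational weights $w_1,\dots,w_r\in[4,5]$ with total $2T$, and ask for a subset with sum $T$. Note that $8\le2T\le5r$.

\emph{Construction.} Take $n=r+2$ variables $X_0,\dots,X_{r+1}$ with $b_0=T+1$, $b_i=w_i$ for $i\in[r]$, and $b_{r+1}=2T$. Define their means and MADs to be those of the following distribution $\bQ$.
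\begin{center}
\begin{tabular}{ccclc}
\toprule
Scenario & Probability & $X_0$ & $X_1,\dots,X_r$ & $X_{r+1}$\\
\midrule
1 & $1/2$ & $T+1$ & independent, $X_i$ uniform on $\{0,w_i\}$ & $0$\\
2 & $1/4$ & $1$ & all $0$ & $2T$\\
3 & $1/8$ & $0$ & $X_i=w_i$ for all $i$ & $1$\\
4 & $1/8$ & $0$ & one, chosen uniformly, is $1$; the others are $0$ & $2T$\\
\bottomrule
\end{tabular}
\end{center}
These parameters are computable in polynomial time. The means are
\[
\mu_0=\frac T2+\frac34,\qquad\mu_i=\frac{3w_i}{8}+\frac1{8r}\quad(i\in[r]),\qquad\mu_{r+1}=\frac{3T}4+\frac18.
\]
All exceed $1$, and $\bar\mu=2T+1$. Let $\tau_i=\mu_ih_i$, so that $\tau_i(x)=x$ on $[0,1]$. The only interior value that any variable takes under $\bQ$ is $1$. Hence, under every distribution in $\cF$,
\begin{equation}\label{eq:tau}
\bE[\tau_0(X_0)]=\frac14,\qquad\bE[\tau_i(X_i)]=\frac1{8r}\quad(i\in[r]),\qquad\bE[\tau_{r+1}(X_{r+1})]=\frac18.
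\end{equation}
Since $\delta_i=\bE[\tau_i(X_i)]/\mu_i$, with $\mu_i\le5$ for $i\in[r]$ and $\mu_0,\mu_{r+1}\le5r$, all slacks are at least $1/(40r)$.

The supremum $V(\bar\mu)$ is attained, so it equals one exactly when $S=2T+1$ almost surely under some $\bP\in\cF$. We show that this happens if and only if a partition exists. Both claims then follow, because $1/\delta_{\min}\le80m$.

\emph{A partition gives a constant sum.} In scenario 1, choose one side of the partition by a fair coin. Set $X_i=w_i$ on that side and $X_i=0$ on the other. The marginals are unchanged, and $S=2T+1$ in every scenario.

\emph{A constant sum gives a partition.} Let $\psi$ be the continuous function that equals $1-x$ on $[0,\mu_0]$, is affine on $[\mu_0,T+1]$, and vanishes at $T+1$. We claim that
\begin{equation}\label{eq:certificate}
\sum_{i=1}^{r+1}\tau_i(x_i)\ge\psi(x_0)\qquad\text{for all }x\in B\text{ with }\sum_{i=0}^{r+1}x_i=2T+1.
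\end{equation}
If $x_0\ge1$, then $\psi(x_0)\le0$ and the claim is clear. Otherwise let $y=1-x_0\in(0,1]$. The left-hand side is concave, so it suffices to check the vertices of the slice $\sum_{i\ge1}x_i=2T+y$ of $\prod_{i\ge1}[0,b_i]$. A vertex has at most one interior coordinate. If $x_{r+1}=2T$, then one of $x_1,\dots,x_r$ equals $y$, and it contributes $y$. If $x_{r+1}<2T$, then $x_{r+1}\ge y>0$ is the interior coordinate, and $x_i=w_i$ for at least one $i\in[r]$. Thus $y\le x_{r+1}\le2T-3$. Since $\mu_{r+1}/(2T-\mu_{r+1})\ge3/5$, we get $\tau_{r+1}(x_{r+1})\ge\min\{y,9/5\}=y$. This proves \eqref{eq:certificate}.

Suppose now that $S=2T+1$ almost surely under $\bP\in\cF$. The function $\psi$ is a linear combination of $1$, $x$ and $|x-\mu_0|$, so $\bE_\bP[\psi(X_0)]=\bE_\bQ[\psi(X_0)]=1/4$. By \eqref{eq:tau}, the left-hand side of \eqref{eq:certificate} also has expectation $1/4$. Hence \eqref{eq:certificate} is almost surely an equality.

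As $d_0>0$, the event $\{X_0>\mu_0\}$ has positive probability. On it $\psi(X_0)\le0$, with equality only if $X_0=T+1$. Almost surely on this event, therefore, $X_0=T+1$ and $X_i\in\{0,b_i\}$ for all $i\ge1$. These $X_i$ sum to $T$, so $X_{r+1}=0$, and $X_1,\dots,X_r$ define a partition.
\end{proof}

In these instances, $\inf_{\bP\in\cF}\bP(S>\bar\mu)$ is attained, and it is zero exactly when a partition exists. So, unless $\mathrm P=\mathrm{NP}$, the tight lower tail bound cannot be approximated in polynomial time within any multiplicative factor.

\section{Conclusion and outlook}

Under unrestricted dependence, exact MAD information improves a tail bound only through a set of variables with total slack below one. This gives an explicit tight bound when all slacks are at least $1/2$, and a polynomial algorithm whenever they are bounded away from zero. Under ETH, the exponent $1/\delta_{\min}$ in the running time is optimal up to a constant factor.

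We have not determined that constant factor. We have also only evaluated worst-case probabilities and expectations. Theorem~\ref{thm:helly} describes the feasible set of a joint chance constraint as a union over small sets $J$, but we do not give a method for optimizing over this union. Finally, the splitting argument creates dependence between the variables, so models with independence or covariance information need other methods.

\appendix
\section{Proofs for the extremal examples}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Note that $\mu\le1/2$ and $n\mu=p(1+\mu)$. For $x\in[0,1]^n$ with coordinate sum $\sigma$, we claim that
\[
2\cdot\ind\{\sigma\ge1+\mu\}\le\sigma+(1-\mu)\sum_ih_i(x_i).
\]
Only the case $1+\mu\le\sigma<2$ needs an argument. The concave function $\sum_ih_i(x_i)$ attains its minimum over the slice $\sum_ix_i=\sigma$ at a vertex. There one coordinate equals $\sigma-1\ge\mu$ and contributes $(2-\sigma)/(1-\mu)$, which proves the claim. Taking expectations gives
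\[
2V(t)\le n\mu+(1-\mu)n\delta=2p-(1-\mu)(p-n\delta)\le\frac{3p+n\delta}{2}.
\]

Now fix $j\notin J$. Put $\pi_i=\delta/p$ for $i\ne j$ and $\pi_j=1-(n-1)\delta/p$, and let $\pi_i'=(1-p\pi_i)/(n-p)$. Both $\pi$ and $\pi'$ are probability vectors. Their entries are at most $1/2$, because $\delta/p<1/n$, $\pi_j\le2/(n+1)$ and $n-p\ge2$. Since $\pi_i+\pi_i'\le1$ for all $i$, Hall's condition for transportation problems gives random indices $G\sim\pi$ and $G'\sim\pi'$ with $G\ne G'$.

With probability $p$, set $X_G=\mu$, $X_{G'}=1$ and all other coordinates to zero. Otherwise set $X=0$. Then $\bE[X_i]=p(\pi_i\mu+\pi_i')=\mu$. Moreover, $\bE[h_i(X_i)]=p\pi_i$, which equals $\delta$ for $i\ne j$ and exceeds $\delta$ for $i=j$. This distribution lies in $\cF_J$ and has $\bP(S\ge t)=p$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:half}]
Let all three means be $1$. Take $b_1=b_2=b\ge3$, $d_1=d_2=d\in(1,6/5]$, $b_3=2$ and $d_3=1/2$. Then $\delta_3=1/2$, and $\delta_1=\delta_2=1-db/(2(b-1))$ tends to $1/2$ as $d\downarrow1$ and $b\to\infty$. Write $Y_i=X_i-1$.

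If $V(3)=1$, then $Y_1+Y_2+Y_3=0$ almost surely under some distribution in $\cF$. Each of $Y_1$, $Y_2$ and $Y_1+Y_2$ is then at least $-1$, so $(-Y_1)^++(-Y_2)^+\le1$. Taking expectations gives $d\le1$, a contradiction.

On the other hand, let $Y_1$ equal $-1$ with probability $d/2$, and $d/(2-d)\le3/2$ otherwise. Put $Y_2=-2Y_1/3$ and $Y_3=-Y_1/3$. This distribution lies in $\cF_{\{1\}}$ and has $S=3$, so $V_{\{1\}}(3)=1$. By symmetry $V_{\{2\}}(3)=1$. Finally, $Y_3=\pm1/2$ with equal probabilities and $Y_1=Y_2=-Y_3/2$ show that $V_{\{3\}}(3)=1$. By \eqref{eq:general}, the right-hand side of \eqref{eq:formula} equals one.
\end{proof}

\end{document}
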